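\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}

\title{On Distributed Online Convex Optimization with\\ Sensitivity-Optimal Dynamic Regret and Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed online convex optimization with adversarial, time-varying local constraints and gradient feedback. Regret is measured against the constrained minimizer of each round. We show that the optimal regret is determined by the sensitivity of the optimal value to constraint violation. Suppose that a violation of size $v$ lowers the cost of a round by at most $\omega(v)$, where $\omega$ is concave. Let $B=\Delta\sqrt d\,P$, where $\Delta$ is the network diameter, $d\ge2$ is the dimension, and $P\ge1$ bounds the path length of the minimizers. Over $T\ge\Delta P$ rounds, on every connected network, the minimax regret and violation of the worst node are, up to factors polylogarithmic in $T$,
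\[
\min\Big\{\sqrt{\Delta TP},\ \sqrt{BT\,\omega(B/T)}\Big\}
\qquad\text{and}\qquad
\min\big\{\sqrt{\Delta TP},\ B\big\}.
\]
One algorithm attains both rates without knowing $\omega$ and without Slater's condition. For fixed $\Delta$ and $d$, its regret is $\tilde O(T^{1/4}P^{3/4})$ when the constraints are strongly convex, even if no strictly feasible point exists. If a Slater margin $\varsigma$ does exist, its regret is $\tilde O(P/\sqrt\varsigma)$, and the square root cannot be improved.
\end{abstract}

\section{Introduction}
In tracking, routing and resource allocation, a network of agents must often act before the current costs and constraints are known. Online Convex Optimization (OCO) \cite{zink} is a standard model for such tasks. We consider the distributed version of Sharma, Khanduri, Shen, Bucci and Varshney \cite{sharma}. Every node has private costs and constraints, and the benchmark is the sequence of constrained minimizers of the global cost. If this sequence has path length $C_T^*$, their main theorem gives, for parameters $0<b<a<1$,
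\begin{equation}\label{eq:old}
\mathbf{Reg}_T^d=O\big(T^{\max\{a,1-a+b\}}+T^aC_T^*\big),\quad
\mathbf{Fit}_T^d=O\big(T^{1-b/2}+T^{1+b-a}+(T^{1+a-b}C_T^*)^{1/2}\big).
\end{equation}

This benchmark has a feature that \eqref{eq:old} does not exploit: only an infeasible action can beat it. An algorithm with small violation therefore cannot collect much negative regret. This limits the fluctuations that cause the usual $\sqrt T$ term. We determine how much can be gained from this observation.

\subsection{Related Work}
\textbf{Dynamic Regret:} Without functional constraints, the optimal regret against arbitrary comparators of path length $P$ is $\Theta(\sqrt{T(1+P)})$ \cite{ader}. Against minimizers, $O(1+C_T^*)$ is possible when entire functions are observed, or when the losses are smooth and their gradients vanish at the minimizers \cite{yang}. Cutting-plane methods give regret logarithmic in $T$ against a fixed point that is never beaten \cite{gollapudi}.

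\textbf{Constraints:} For a single node and a fixed feasible comparator, regret $O(\sqrt T)$ and violation $\tilde O(\sqrt T)$ are attainable without Slater's condition \cite{sinha,yu}. The violation drops to $O(T^{1/3})$ in the plane \cite{bala}. Bounded Lagrange multipliers replace Slater's condition in \cite{wei}, again at the $\sqrt T$ scale. Moving benchmarks are treated in \cite{cao,liu,supantha}. The best general bounds we know are due to Supantha and Sinha \cite{supantha}. They obtain $O(\sqrt{T(1+C_T^*)})$ for both metrics by projecting onto each revealed feasible set. With gradients alone, their regret bound is $O((1+C_T^*)\sqrt T)$ and their violation bound is at least of order $T^{3/4}$. Their algorithms need no bound on the path length, and also compete with other feasible sequences.

\textbf{Distributed OCO Problems:} After \cite{sharma}, Yi et al.\ obtained static regret $O(T^{\max\{\kappa,1-\kappa\}})$ with violation $O(T^{1-\kappa/2})$, counted without cancellation \cite{yi1}. They later reduced the violation under Slater's condition \cite{yi2}. Dynamic regret with event-triggered communication is studied in \cite{event}, and $O(\sqrt T)$ static guarantees for nonseparable problems appear in \cite{pan}. For general convex losses, none of these constrained results gives regret below $\sqrt T$.

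\subsection{Our Contributions}
Under the assumptions and feedback of \cite{sharma}, we bound the dynamic regret in terms of the \emph{perturbation function} of the offline problem (Theorem \ref{thm:main}). We then show that the bound is minimax optimal, up to logarithms, for every modulus of sensitivity and every connected network (Theorem \ref{thm:minimax}). The table shows some special cases, for a fixed network and dimension, with $C_T^*\le P$ and $P\ge1$. Logarithms are omitted. The last four rows come from the same algorithm with the same parameters.

\begin{center}\small
\begin{tabular}{llll}
\hline
 & Additional condition & Regret & Violation\\
\hline
\cite{supantha} & one node, projections onto feasible sets & $\sqrt{TP}$ & $\sqrt{TP}$\\
This work & none & $\sqrt{TP}$ & $P$\\
This work & sensitivity $\omega(v)=v^\rho$, $0<\rho\le1$ & $T^{(1-\rho)/2}P^{(1+\rho)/2}$ & $P$\\
This work & strongly convex constraints & $T^{1/4}P^{3/4}$ & $P$\\
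This work & Slater margin $\varsigma\le1$ & $\min\{P/\sqrt\varsigma,\sqrt{TP}\}$ & $P$\\
\hline
\end{tabular}
\end{center}

The improvement has costs. The algorithm takes $T$ and $P$ as inputs, and it communicates over a spanning tree. It also computes Gaussian averages of solutions of convex programs. We treat these averages as exact, and they are far more expensive than a mirror descent step.

\subsection{Paper Organization and Notations}
Sections \ref{sec:prob} and \ref{sec:back} give the model and the assumptions. Section \ref{sec:alg} describes the algorithm, Section \ref{sec:bounds} states the bounds, and Section \ref{sec:conc} concludes. All proofs of lemmas and theorems are in the appendices.

\textbf{Notations:} Vectors are bold, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $[z]_\pm=\max\{\pm z,0\}$, componentwise for vectors, and $\Lg=\ln(3T)$. In formal statements, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants, and $\tilde O(\cdot)$ also hides powers of $\Lg$.

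\section{Problem Formulation}\label{sec:prob}
In round $t\in[T]$, node $i\in[n]$ plays a point $\bx_{i,t}$ of a known set $\X\subset\R^d$. An adversary then selects local functions $f_{i,t}:\X\to\R$ and $g_{i,t}:\X\to\R^m$. Node $i$ observes their values and gradients at $\bx_{i,t}$ only, which is all that the algorithm of \cite{sharma} needs. The round ends with one exchange of messages between neighbors.

Let $f_t=\frac1n\sum_if_{i,t}$. Let $\bx_t^*$ be any minimizer of $f_t$ over $\{\bx\in\X:g_{i,t}(\bx)\le\mathbf0\ \forall i\}$, and put
\[
f_t^*=f_t(\bx_t^*),\qquad C_T^*=\sum_{t=1}^{T-1}\|\bx_{t+1}^*-\bx_t^*\|,\qquad v_t(\bx)=\max_{i\in[n]}\big\|[g_{i,t}(\bx)]_+\big\|.
\]

\subsection{Performance Metrics -- Dynamic Regret and Fit}
The metrics of \cite{sharma} are
\[
\mathbf{Reg}_T^d=\frac1n\sum_{j=1}^n\sum_{t=1}^T\big(f_t(\bx_{j,t})-f_t^*\big),\qquad
\mathbf{Fit}_T^d=\frac1{n^2}\sum_{i,j=1}^n\Big\|\Big[\sum_{t=1}^Tg_{i,t}(\bx_{j,t})\Big]_+\Big\|.
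\]
We bound two stricter quantities, which look at the worst node and do not let violations cancel:
\[
R_T=\max_j\sum_{t=1}^T\big(f_t(\bx_{j,t})-f_t^*\big)\ge\mathbf{Reg}_T^d,\qquad
V_T=\max_j\sum_{t=1}^Tv_t(\bx_{j,t})\ge\mathbf{Fit}_T^d.
\]

\section{Background and Assumptions}\label{sec:back}
\subsection{Network}
\noindent\textbf{Assumption A:} The graph is fixed, undirected and connected. Its diameter is $\Delta$, with $\Delta=1$ if $n=1$.

We fix a root and a breadth-first spanning tree, whose depth is at most $\Delta$.

\subsection{Local Objective Functions and Constraints}
\noindent\textbf{Assumption B:}
\begin{enumerate}
\item[(B1)] $\X$ is convex and compact, contains $\mathbf0$, and has diameter at most $1$.
\item[(B2)] Each $f_{i,t}$ and each component of $g_{i,t}$ is convex and differentiable. On $\X$, $\|\nabla f_{i,t}\|\le1$ and $\|\nabla g_{i,t}\|\le1$.
\item[(B3)] Every round has a feasible point.
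\end{enumerate}
The unit constants are a normalization. For diameter $D$ and gradient bound $G$, divide lengths by $D$ and function values by $GD$.

\subsection{Sensitivity of the Optimal Value}\label{sec:sens}
The perturbation function records how much an offline player can save with a violation budget $V$:
\[
S_T(V)=\sup\Big\{\sum_{t=1}^T\big(f_t^*-f_t(\by_t)\big):\ \by_t\in\X,\ \sum_{t=1}^Tv_t(\by_t)\le V\Big\}.
\]
It is defined for every instance, and $0\le S_T\le T$. A \emph{modulus} is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(v)\ge v$ on $[0,1]$. An instance \emph{has modulus $\omega$} if
\begin{equation}\label{eq:mod}
f_t^*-f_t(\by)\le\omega(v_t(\by))\qquad\forall\,t\in[T],\ \by\in\X.
\end{equation}
In that case $S_T(V)\le T\omega(V/T)$, by Jensen's inequality. Here are three examples.
\begin{enumerate}
\item Every instance has modulus $\omega\equiv1$.
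\item Suppose each round has a point $\bar\bx_t\in\X$ at which all constraints are at most $-\varsigma$, where $\varsigma\in(0,1]$. We call $\varsigma$ a \emph{Slater margin}. If $v_t(\by)=v$, then $(\varsigma\by+v\bar\bx_t)/(\varsigma+v)$ is feasible and within $v/\varsigma$ of $\by$. So $\omega(v)=v/\varsigma$ works.
\item Suppose all constraint components are $\mu$-strongly convex, with $\mu\le2$, and let $\bar g$ be their maximum in round $t$. Let $\bp$ be the feasible point nearest to an infeasible $\by$. For $\lambda\in(0,1)$,
\[
0<\bar g(\bp+\lambda(\by-\bp))\le\lambda v_t(\by)-\tfrac\mu2\lambda(1-\lambda)\|\by-\bp\|^2.
\]
Dividing by $\lambda$ and letting $\lambda\to0$ shows that $\omega(v)=\sqrt{2v/\mu}$ works. The feasible set may be a single point.
\end{enumerate}

\subsection{Gaussian Smoothing}
Set
\[
N=\lceil T/(2\Delta)\rceil,\qquad \sigma^2=32\ln(3N),\qquad \Lambda=\sigma\sqrt d+\sigma^2,\qquad \bZ\sim\mathcal N(\mathbf0,\sigma^2\mathbf I_d).
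\]
For a continuous concave $W:\X\to\R$, let
\[
h_W(\bz)=\max_{\bu\in\X}\Big\{W(\bu)-\frac\Lambda2\|\bu\|^2+\langle\bz,\bu\rangle\Big\},
\]
and let $\bu_W(\bz)$ be the maximizer. As the conjugate of a $\Lambda$-strongly convex function, $h_W$ is convex, and $\nabla h_W=\bu_W$ is $(1/\Lambda)$-Lipschitz. Define
\[
\Psi(W)=\E\,h_W(\bZ),\qquad \by(W)=\E\,\bu_W(\bZ)\in\X,\qquad
(\mathcal EW)(\bu)=\max_{\bu'\in\X}\{W(\bu')-2\Lambda\|\bu-\bu'\|\}.
\]
The potential $\Psi$ is convex in $W$. The envelope $\mathcal EW$ is concave and $2\Lambda$-Lipschitz.

\section{Distributed Smoothed Work Function based Algorithm}\label{sec:alg}
The algorithm consists of a communication protocol and a learner that runs at the root.

\textbf{Protocol:} Split time into blocks of $2\Delta$ rounds; the last block may be shorter. During a block $J$, all nodes play a common point $\bx$. The block is summarized by a vector $\ba$ and an affine function $\ell$. The vector is
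\[
\ba=\frac1{2\Delta}\sum_{t\in J}\nabla f_t(\bx).
\]
If $\bx$ violates no constraint in the block, then $\ell\equiv0$. Otherwise, take a pair $(i,t)\in[n]\times J$ with the largest $\|[g_{i,t}(\bx)]_+\|$, and set
\begin{equation}\label{eq:cut}
\ell(\bu)=\Big\langle\frac{[g_{i,t}(\bx)]_+}{\|[g_{i,t}(\bx)]_+\|},\ g_{i,t}(\bx)+\nabla g_{i,t}(\bx)(\bu-\bx)\Big\rangle.
\end{equation}
Partial sums and running maxima bring $(\ba,\ell)$ to the root within $\Delta$ rounds. A new point reaches all nodes within $\Delta$ more. This takes place during the next block, so the root runs two copies of Algorithm \ref{alg}, one for odd blocks and one for even blocks. The first output of each copy uses no data and is known to all nodes. Each tree edge carries $O(d)$ numbers per block.

\textbf{Learner:} Let $K=\lceil\log_2(2N)\rceil$ and $\Gamma=\ln(2K(N+1))$. There is an expert $e=(\nu,k)$ for each family $\nu\in\{1,2\}$ and each $k\in[K]$. Its rate is $\eta_e=\eta_k=2^{-k-2}$. The families are specified by
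\[
\theta_1=1,\quad\pi_1(r)=|r|,\qquad\theta_2=\Lambda,\quad\pi_2(r)=1,\qquad
\kappa_\nu=\frac3{8\theta_\nu},\qquad A_\nu(C)=\frac{4\Lambda(1+C)}{\theta_\nu}+\Gamma.
\]
The first family exploits low sensitivity, and the second covers the worst case.

\begin{algorithm}[t]
\caption{Learner at the root (one copy)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $N$ and a path budget $P\ge0$
\State \textbf{Initialize:} every expert $e$ is active, with $W_{e,1}\equiv0$ and $w_{e,1}=1$
\For{$s=1$ to $N$}
\State $\by_{e,s}=\by(W_{e,s})$ for each active $e$
\State Output $\bx_s=\sum_ew_{e,s}\eta_e\by_{e,s}\big/\sum_ew_{e,s}\eta_e$, summing over active experts
\State Receive $(\ba_s,\ell_s)$, and let $q_s(\bu)=\langle\ba_s,\bx_s-\bu\rangle$
\For{each active $e=(\nu,k)$}
\State $W_{e,s+1}=\mathcal E\big[W_{e,s}+\theta_\nu\big(\eta_kq_s-2\eta_k^2\pi_\nu(q_s)\big)-\frac12[\ell_s]_+\big]$ \hfill(Work function update)
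\State $w_{e,s+1}=w_{e,s}\big(1+\eta_kq_s(\by_{e,s})\big)+1$ \hfill(Weight update)
\State Deactivate $e$ if $k<K$ and $\kappa_\nu\sum_{s'\le s}[\ell_{s'}(\by_{e,s'})]_+\ge3A_\nu(P)$ \hfill(Retirement)
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}
Several ingredients are borrowed. The point $\by(W)$ is an averaged perturbed leader \cite{kalai}. Applied to a work function, it is a Gaussian version of Sellke's functional Steiner point from convex body chasing \cite{sellke}; see also \cite{argue}. Deriving first-order regret bounds from the multiplicative stability of a perturbation goes back to \cite{abernethy}. The rate-weighted average and the rate-dependent surrogates follow MetaGrad \cite{metagrad}. The weight update combines Prod \cite{prod} with fixed share \cite{share}. Interleaved copies are a standard remedy for delay \cite{delay}, and blocks are used in decentralized OCO in \cite{wan}.
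\end{rem}

\section{Dynamic Regret and Fit Bounds}\label{sec:bounds}
\subsection{Some Intermediate Results}
We begin with the effect of each update on the potential.

\begin{lemma}\label{lem:pot}
Let $W$ be continuous and concave, $\by=\by(W)$, and $0<\eta\le1/8$. Let $q$ be affine, with $\|\nabla q\|\le1$ and $|q|\le1$ on $\X$. Then
\begin{align}
\Psi(\mathcal EW)-\Psi(W)&\le1/N,\label{eq:p1}\\
\Psi(W-[q]_+)-\Psi(W)&\le-\tfrac34[q(\by)]_++2/N,\label{eq:p2}\\
\Psi(W+2\eta q-4\eta^2|q|)-\Psi(W)&\le2\ln(1+\eta q(\by))+2/N,\label{eq:p3}\\
\Psi\big(W+\Lambda(2\eta q-4\eta^2)\big)-\Psi(W)&\le2\Lambda\ln(1+\eta q(\by)).\label{eq:p4}
\end{align}
\end{lemma}

The next two lemmas concern one copy of Algorithm \ref{alg}. They assume that its inputs, together with some points $\bu_1,\dots,\bu_N\in\X$, satisfy
\begin{equation}\label{eq:input}
\|\ba_s\|\le1,\quad\|\nabla\ell_s\|\le1,\quad\max_\X|\ell_s|\le1,\quad\ell_s(\bu_s)\le0,\quad\sum_{s<N}\|\bu_{s+1}-\bu_s\|\le C.
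\end{equation}
We write $r_s=q_s(\bu_s)\in[-1,1]$ for the linearized regret of step $s$.

\begin{lemma}\label{lem:expert}
Suppose \eqref{eq:input} holds. If expert $e=(\nu,k)$ is active at every step of an interval $I$, then
\begin{equation}\label{eq:cert}
\sum_{s\in I}\big(\eta_kr_s-2\eta_k^2\pi_\nu(r_s)\big)+\kappa_\nu\sum_{s\in I}[\ell_s(\by_{e,s})]_+\le A_\nu(C).
\end{equation}
\end{lemma}

\begin{rem}
Inequality \eqref{eq:cert} does not bound the violation by itself, since the regret may be very negative. Retirement deals with this. An expert that crosses its threshold certifies a surplus, and the surplus pays for continuing at half the rate.
\end{rem}

\begin{lemma}\label{lem:learner}
Suppose \eqref{eq:input} holds. Then
\begin{equation}\label{eq:lv}
\sum_{s=1}^N[\ell_s(\bx_s)]_+=O\big(K\Lambda(\Gamma+P+C)\big).
\end{equation}
If also $C\le P$, then
\begin{equation}\label{eq:lr}
\sum_{s=1}^Nr_s\le\min\Big\{12\sqrt{NA_2(C)},\ \ 32A_1(C)+12\Big(A_1(C)\sum_{s=1}^N[r_s]_-\Big)^{1/2}\Big\}.
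\end{equation}
\end{lemma}

It remains to return to the network. The optimality of the benchmark enters through the last inequality of the next lemma.

\begin{lemma}[Network Error]\label{lem:net}
Suppose Assumptions A and B hold. Each copy has comparators satisfying \eqref{eq:input} with $C=C_T^*$ such that, summing over the steps of both copies,
\[
V_T\le2\Delta\sum[\ell_s(\bx_s)]_+,\qquad
R_T\le2\Delta\Big(C_T^*+\sum r_s\Big),\qquad
2\Delta\sum[r_s]_-\le S_T(V_T)+2\Delta C_T^*.
\]
\end{lemma}

\subsection{Dynamic Regret and Fit Bounds}
\begin{theorem}\label{thm:main}
Suppose Assumptions A and B hold, and let $B^*=\Delta\sqrt d\,(1+C_T^*)$. For every input $P\ge0$, the algorithm of Section \ref{sec:alg} satisfies
\begin{equation}\label{eq:mainV}
\mathbf{Fit}_T^d\le V_T=O\big(\Lg^3\Delta\sqrt d\,(1+P+C_T^*)\big).
\end{equation}
Whenever $C_T^*\le P$, it also satisfies
\begin{equation}\label{eq:mainR}
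\mathbf{Reg}_T^d\le R_T=O\Big(\min\Big\{\sqrt{\Lg\Delta T(1+C_T^*)},\ \ \Lg B^*+\sqrt{\Lg B^*\,S_T(V_T)}\Big\}\Big).
\end{equation}
\end{theorem}

\begin{rem}
Fix the network and $d$. Given any $(a,b)$ in \eqref{eq:old}, choose $P=T^{1-a}$. The fit becomes $\tilde O(T^{1-a}+C_T^*)$, which is smaller than in \eqref{eq:old} by a power of $T$. The regret bound in \eqref{eq:old} is nontrivial only if $C_T^*\le P$. In that range the first term of \eqref{eq:mainR} already matches or improves it up to $\sqrt\Lg$, because $\sqrt{T(1+C_T^*)}\le T^{1-a}+T^a(1+C_T^*)$. The second term, with the examples of Section \ref{sec:sens}, gives the last three rows of our table.
\end{rem}

\begin{rem}
The bound tolerates degenerate rounds. If a Slater margin $\varsigma$ exists in all but $T_0$ rounds, then $S_T(V)\le V/\varsigma+T_0$. Those rounds add only $\tilde O(\sqrt{B^*T_0})$ to the regret.
\end{rem}

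\subsection{Optimality of the Bounds}
Let $\mathcal I(P,\omega)$ be the class of instances, including the choice of $\X\subset\R^d$, that satisfy Assumption B, \eqref{eq:mod} and $C_T^*\le P$. For $\tau\ge1$, put $B_\tau=\tau\sqrt d\,P$ and
\[
\mathfrak R(\tau)=\min\Big\{\sqrt{\tau TP},\ \sqrt{B_\tau T\,\omega(B_\tau/T)}\Big\},\qquad
\mathfrak V(\tau)=\min\big\{\sqrt{\tau TP},\ B_\tau\big\}.
\]

\begin{theorem}\label{thm:minimax}
Suppose Assumption A holds, $d\ge2$, $1\le P\le T/\Delta$, and $\omega$ is a modulus.
\begin{enumerate}
\item[(i)] There is a deterministic algorithm, not depending on $\omega$, with $R_T=\tilde O(\mathfrak R(\Delta))$ and $V_T=\tilde O(\mathfrak V(\Delta))$ on all of $\mathcal I(P,\omega)$.
\item[(ii)] For every deterministic algorithm, $\mathcal I(P,\omega)$ contains an instance with $R_T=\Omega(\mathfrak R(\Delta))$ and an instance with $V_T=\Omega(\mathfrak V(\Delta))$. Both have Slater margin $\Omega(\Delta P/T)$.
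\item[(iii)] For every deterministic algorithm, $\mathcal I(P,\omega)$ contains an instance with $\mathbf{Reg}_T^d=\Omega(\mathfrak R(1))$ and an instance with $\mathbf{Fit}_T^d=\Omega(\mathfrak V(1))$.
\end{enumerate}
The lower bounds allow unlimited computation and message size. For randomized algorithms they hold in expectation, against an adversary that sees the current actions.
\end{theorem}

\begin{rem}
The regret lower bounds place no restriction on the violation of the algorithm. So accepting a larger fit cannot improve the regret.
\end{rem}

\begin{rem}
The factor $1/\sqrt\varsigma$ is necessary. Let $c\Delta P/T$ be the margin in (ii), and let $\varsigma\le c/2$. Apply (ii) with $\omega\equiv1$ to the first $\min\{T,\lfloor c\Delta P/\varsigma\rfloor\}$ rounds. Fill the remaining rounds with zero losses and constraints equal to $-1$. The instance has Slater margin $\varsigma$, and $R_T=\Omega(\min\{\sqrt{\Delta TP},\Delta P/\sqrt\varsigma\})$. For fixed $d$, this matches Theorem \ref{thm:main} up to logarithms.
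\end{rem}

\section{Conclusion}\label{sec:conc}
With gradient feedback, the optimal dynamic regret is the geometric mean of the unavoidable violation and the cost that this violation can save, capped at $\sqrt{\Delta TP}$. A single algorithm attains it without any constraint qualification. Three questions remain open here: the exact logarithmic factors, a cheap implementation, and the exact network dependence of the averaged metrics, for which our lower bounds do not contain $\Delta$.

\appendix
\section{Proof of Intermediate Lemmas}

\subsection{Proof of Lemma \ref{lem:pot}}
The set $\X$ lies in the unit ball, so $\bu\mapsto\langle\bz,\bu\rangle-\frac\Lambda2\|\bu\|^2$ is $(\|\bz\|+\Lambda)$-Lipschitz on it. Since $\X$ has diameter at most $1$, this gives $h_{\mathcal EW}(\bz)\le h_W(\bz)+[\|\bz\|-\Lambda]_+$. Gaussian concentration states that $\Pr(\|\bZ\|>\sigma\sqrt d+x)\le e^{-x^2/(2\sigma^2)}$. Hence
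\[
\E[\|\bZ\|-\Lambda]_+\le\int_{\sigma^2}^\infty\frac x{\sigma^2}e^{-x^2/(2\sigma^2)}\,dx=e^{-\sigma^2/2}\le\frac1N,
\]
which proves \eqref{eq:p1}.

Next, for measurable $F:\R^d\to[0,1]$ and $\|\bw\|\le1$, we claim that
\begin{equation}\label{eq:shift}
|\E F(\bZ+\bw)-\E F(\bZ)|\le\tfrac12\|\bw\|\,\E F(\bZ)+1/N.
\end{equation}
This is the usual calculation for the Gaussian mechanism of differential privacy. Let $\bw\neq\mathbf0$, and consider the slab $|\langle\bz,\bw\rangle|\le\sigma^2\|\bw\|/4$. On the slab, the logarithm of the ratio of the densities of $\bZ+\bw$ and $\bZ$ has absolute value at most $\|\bw\|/4+\|\bw\|^2/(2\sigma^2)\le\|\bw\|/3$. So the ratio differs from $1$ by at most $\|\bw\|/2$. Under either law, the complement of the slab has probability at most
\[
2\exp\big(-(\sigma^2/4-1)^2/(2\sigma^2)\big)\le3e^{-\sigma^2/32}=1/N.
\]
Its contributions to the two expectations both lie in $[0,1/N]$, and \eqref{eq:shift} follows.

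Fix $0\le\lambda_1\le\lambda_2\le1$. For each $\bz$, the function $\varphi(\lambda)=h_{W+\lambda q}(\bz)$ is convex, with $\varphi'(\lambda)=q(\bu_W(\bz+\lambda\nabla q))$. Therefore
\[
h_{W+\min\{\lambda_1q,\lambda_2q\}}(\bz)-h_W(\bz)
\le\min_{[\lambda_1,\lambda_2]}\varphi-\varphi(0)
=\int_0^{\lambda_1}[\varphi']_+\,d\lambda-\int_0^{\lambda_2}[\varphi']_-\,d\lambda.
\]
Let $Q_\pm=\E[q(\bu_W(\bZ))]_\pm$, so that $Q_+-Q_-=q(\by)$. Take expectations, and apply \eqref{eq:shift} with $F=[q\circ\bu_W]_\pm$ and $\bw=\lambda\nabla q$. We obtain
\begin{equation}\label{eq:kink}
\Psi(W+\min\{\lambda_1q,\lambda_2q\})-\Psi(W)\le\Big(\lambda_1+\frac{\lambda_1^2}4\Big)Q_+-\Big(\lambda_2-\frac{\lambda_2^2}4\Big)Q_-+\frac2N.
\end{equation}

Applying \eqref{eq:kink} to $-q$ with $(\lambda_1,\lambda_2)=(0,1)$, and using $Q_+\ge[q(\by)]_+$, gives \eqref{eq:p2}.

For \eqref{eq:p3}, take $\lambda_1=2\eta-4\eta^2$ and $\lambda_2=2\eta+4\eta^2$. Then $\min\{\lambda_1q,\lambda_2q\}=2\eta q-4\eta^2|q|$ and $\lambda_i^2/4\le2\eta^2$. The right side of \eqref{eq:kink} is at most
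\[
2\eta q(\by)-2\eta^2(Q_++Q_-)+2/N.
\]
Now use $Q_++Q_-\ge|q(\by)|\ge q(\by)^2$, and $x-x^2\le\ln(1+x)$ for $|x|\le1/2$.

Finally, $\nabla h_W$ is $(1/\Lambda)$-Lipschitz. So the left side of \eqref{eq:p4} is at most
\[
2\Lambda\eta q(\by)+\frac{(2\Lambda\eta)^2}{2\Lambda}-4\Lambda\eta^2=2\Lambda(\eta q(\by)-\eta^2)\le2\Lambda\ln(1+\eta q(\by)).
\]
This completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:expert}}
The choice of $\bx_s$ gives $\sum_ew_{e,s}\eta_eq_s(\by_{e,s})=0$, summed over active experts. The total active weight thus grows by at most $2K$ per step, and never exceeds $2K(N+1)$. Every weight is at least $1$, and $w_{e,s+1}\ge w_{e,s}(1+\eta_kq_s(\by_{e,s}))$. Consequently,
\begin{equation}\label{eq:master}
\sum_{s\in I}\ln\big(1+\eta_kq_s(\by_{e,s})\big)\le\Gamma.
\end{equation}

We drop the indices $e,\nu,k$. The argument of $\mathcal E$ in the update is the average of $W_s+\theta(2\eta q_s-4\eta^2\pi(q_s))$ and $W_s-[\ell_s]_+$. Convexity of $\Psi$ and Lemma \ref{lem:pot} give
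\[
\Psi(W_{s+1})-\Psi(W_s)\le\theta\ln(1+\eta q_s(\by_s))-\tfrac38[\ell_s(\by_s)]_++3/N.
\]
Put $\bu_{N+1}=\bu_N$. Since $\ell_s(\bu_s)\le0$, the definition of $\mathcal E$ gives
\[
W_{s+1}(\bu_{s+1})-W_s(\bu_s)\ge\theta\big(\eta r_s-2\eta^2\pi(r_s)\big)-2\Lambda\|\bu_{s+1}-\bu_s\|.
\]
Moreover,
\[
-\Lambda/2\le\Psi(W_s)-W_s(\bu_s)\le3\Lambda.
\]
The lower bound follows by inserting $\bu_s$ in the definition of $h_{W_s}$. The upper bound holds because $W_s$ is $2\Lambda$-Lipschitz and $\E\|\bZ\|\le\Lambda$.

Subtract the two one-step inequalities, sum over $I$, and use \eqref{eq:master}. This yields
\[
\theta\sum_{s\in I}\big(\eta r_s-2\eta^2\pi(r_s)\big)+\frac38\sum_{s\in I}[\ell_s(\by_s)]_+\le\theta\Gamma+3+\frac72\Lambda+2\Lambda C.
\]
As $\Lambda\ge6$, dividing by $\theta$ gives \eqref{eq:cert}.\qed

\subsection{Proof of Lemma \ref{lem:learner}}
\emph{Violation.} While active, an expert with $k<K$ accumulates violation at most $3A_\nu(P)/\kappa_\nu+1$, by the retirement rule. For $k=K$ we have $N(\eta_K+2\eta_K^2)\le1$, so \eqref{eq:cert} bounds its violation by $(A_\nu(C)+1)/\kappa_\nu$. The point $\bx_s$ is a convex combination of the active $\by_{e,s}$, so $[\ell_s(\bx_s)]_+\le\sum_e[\ell_s(\by_{e,s})]_+$. Hence
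\begin{equation}\label{eq:genV}
\sum_s[\ell_s(\bx_s)]_+\le K\sum_\nu\Big(\frac{3A_\nu(\max\{P,C\})}{\kappa_\nu}+1\Big),
\end{equation}
which implies \eqref{eq:lv}.

\emph{Regret.} Fix a family $\nu$. Let $A=A_\nu(C)\le A_\nu(P)$, $R=\sum_sr_s$ and $\Pi=\sum_s\pi_\nu(r_s)\le N$. We claim that
\begin{equation}\label{eq:allk}
R\le2\eta_k\Pi+A/\eta_k\qquad\forall\,k\in[K].
\end{equation}
If $(\nu,k)$ is never retired, this follows from \eqref{eq:cert}. Otherwise, let $k'\ge k$ be the largest retired index in the family, and let $s'$ be the step of its retirement. Then $k'<K$, and $(\nu,k'+1)$ is always active. Apply \eqref{eq:cert} to $k'$ on $[1,s']$, where the violation term is at least $3A$. Apply it to $k'+1$ on the remaining steps. We get
\[
\sum_{s\le s'}r_s\le2\eta_{k'}\sum_{s\le s'}\pi_\nu(r_s)-\frac{2A}{\eta_{k'}},\qquad
\sum_{s>s'}r_s\le\eta_{k'}\sum_{s>s'}\pi_\nu(r_s)+\frac{2A}{\eta_{k'}}.
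\]
Adding these gives $R\le2\eta_{k'}\Pi\le2\eta_k\Pi$, so \eqref{eq:allk} holds.

Let $\eta^\circ=\sqrt{A/\Pi}$, which is at least $N^{-1/2}\ge\eta_K$. If $\eta^\circ\le1/8$, use \eqref{eq:allk} with some $\eta_k\in[\eta^\circ/2,\eta^\circ]$. Otherwise use $\eta_1=1/8$. In both cases,
\begin{equation}\label{eq:genR}
R\le4\sqrt{A\Pi}+8A.
\end{equation}

For $\nu=2$ we have $\Pi=N$. Together with $R\le N$, this gives $R\le12\sqrt{AN}$.

For $\nu=1$ we have $\Pi=R+2R_-$, where $R_-=\sum_s[r_s]_-$. We may assume $R\ge0$. Since $4\sqrt{AR}\le R/2+8A$, inequality \eqref{eq:genR} gives $R\le R/2+16A+4\sqrt{2AR_-}$. Rearranging proves \eqref{eq:lr}.\qed

\subsection{Proof of Lemma \ref{lem:net}}
Consider the block $J$ served by step $s$ of one copy. Let $\bu_s=\bx_t^*$, where $t$ is the round selected in \eqref{eq:cut}, or any round of $J$ if $\ell_s\equiv0$. Convexity of the constraints gives $\ell_s(\bu_s)\le0$. Also, $\ell_s(\bx_s)=\max_{t\in J}v_t(\bx_s)\ge0$, which gives the bound on $V_T$.

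By (B2), $\|\ba_s\|\le1$ and $\|\nabla\ell_s\|\le1$. The function $\ell_s$ vanishes somewhere between $\bx_s$ and $\bu_s$, so $|\ell_s|\le1$ on $\X$. The comparators of one copy form a subsequence of $\{\bx_t^*\}$, so their path length is at most $C_T^*$. If a copy has fewer than $N$ steps, pad it with zero inputs and a frozen comparator. Thus \eqref{eq:input} holds.

Since $f_t$ is convex and $1$-Lipschitz,
\[
2\Delta r_s\ge\sum_{t\in J}\big(f_t(\bx_s)-f_t(\bu_s)\big)\ge\sum_{t\in J}\big(f_t(\bx_s)-f_t^*\big)-\sum_{t\in J}\|\bx_t^*-\bu_s\|.
\]
Over all blocks, the last sum totals at most $2\Delta C_T^*$. This proves the bound on $R_T$. All nodes play the same point, so taking negative parts also gives
\[
2\Delta\sum[r_s]_-\le\sum_{t=1}^T[f_t^*-f_t(\bx_{1,t})]_++2\Delta C_T^*.
\]
Set $\by_t=\bx_{1,t}$ if $f_t(\bx_{1,t})<f_t^*$, and $\by_t=\bx_t^*$ otherwise. This sequence has total violation at most $V_T$. So the sum on the right is at most $S_T(V_T)$.\qed

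\section{Proof of Theorem \ref{thm:main}}
We have $K,\Gamma=O(\Lg)$ and $\Lambda=O(\Lg\sqrt d)$. Lemma \ref{lem:net} and \eqref{eq:lv} give \eqref{eq:mainV}.

Now let $C_T^*\le P$. Note that $\Delta A_1(C_T^*)=O(\Lg B^*)$. Apply the second bound of \eqref{eq:lr} to each copy. Lemma \ref{lem:net} then gives
\[
R_T=O\Big(\Lg B^*+\sqrt{\Lg B^*\big(S_T(V_T)+\Delta C_T^*\big)}\Big).
\]
Since $\Delta C_T^*\le B^*$, this is the second term of \eqref{eq:mainR}.

If $T<\Delta(1+C_T^*)$, the first term follows from $R_T\le T$. Otherwise $\Delta^2N=O(\Delta T)$ and $\Delta C_T^*\le\sqrt{\Delta T(1+C_T^*)}$. The first bound of \eqref{eq:lr}, with $A_2(C_T^*)=O(\Lg(1+C_T^*))$, completes the proof.\qed

\section{Proof of Theorem \ref{thm:minimax}}
We repeatedly use that $\omega(\lambda v)\ge\lambda\omega(v)$ for $\lambda\in[0,1]$, which follows from concavity.

\subsection{Upper Bounds}
Suppose first that $B_\Delta\le\sqrt{\Delta TP}$, so that $B_\Delta\le T$. Theorem \ref{thm:main} gives $V_T=\tilde O(B_\Delta)$, and hence $S_T(V_T)\le T\omega(V_T/T)=\tilde O(T\omega(B_\Delta/T))$. As $B_\Delta\le T\omega(B_\Delta/T)$, inequality \eqref{eq:mainR} yields $R_T=\tilde O(\mathfrak R(\Delta))$.

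Now suppose $B_\Delta>\sqrt{\Delta TP}$. Since $\omega(v)\ge\min\{v,1\}$, both rates equal $\sqrt{\Delta TP}$. We replace the two families in Algorithm \ref{alg} by one family of gradient descent experts \cite{zink}, with
\[
\pi\equiv1,\qquad\kappa=\sqrt{(1+P)/N},\qquad A(\cdot)\equiv2(1+P)+\Gamma.
\]
Expert $k$ starts at $\mathbf0$. It obtains $\by_{s+1}$ by projecting $\by_s-\eta_k\ba_s-\kappa\bp_s$ onto $\X$, where $\bp_s=\nabla\ell_s$ if $\ell_s(\by_s)>0$ and $\bp_s=\mathbf0$ otherwise. Nonexpansiveness of the projection and $\ell_s(\bu_s)\le0$ give
\[
\eta_k\langle\ba_s,\by_s-\bu_s\rangle+\kappa[\ell_s(\by_s)]_+\le\tfrac12\|\by_s-\bu_s\|^2-\tfrac12\|\by_{s+1}-\bu_s\|^2+\eta_k^2+\kappa^2.
\]
Over any interval, the squared distances contribute at most $\frac12+P$, and the terms $\kappa^2$ at most $1+P$. Add the inequality $\eta_kq_s(\by_s)\le\ln(1+\eta_kq_s(\by_s))+\eta_k^2$, and use \eqref{eq:master}. This proves \eqref{eq:cert} for the new family.

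The derivations of \eqref{eq:genV} and \eqref{eq:genR} used no other property of the experts. They now bound the violation and the regret of each copy by $\tilde O(\sqrt{NP})$. Lemma \ref{lem:net} and $\Delta P\le T$ give $R_T,V_T=\tilde O(\sqrt{\Delta TP})$. The choice between the two versions does not involve $\omega$, so (i) is proved.

\subsection{Lower Bounds}
We use random linear losses in epochs, as in \cite{ader}, and repeat them at distant nodes, as in \cite{wan}. The additional step is a constraint that makes the best point in hindsight optimal in every round, without revealing that point.

\emph{Step 1: Network.} We specify a block length $\tau$, a set $F$ of at least $n/2$ nodes, constraint holders $i_0,\dots,i_{\tau-1}$, and a target node $j$. There are two configurations.
\begin{enumerate}
\item[(a)] Take $\tau=1$, $F=[n]$ and $i_0=1$. The target $j$ is arbitrary.
\item[(b)] If $\Delta\ge8$, take $\tau=\lfloor\Delta/8\rfloor$. Fix a shortest path of length $\Delta$. Every node is at distance at least $\Delta/2$ from one of its ends. So for one end $j$, the set $F$ of nodes at distance at least $\Delta/2$ from $j$ has size at least $n/2$. Let $i_r$ be the node of the path at distance $2r$ from $j$.
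\end{enumerate}
In (b), all holders, including $i_0=j$, are at distance at least $2\tau$ from $F$. We prove expected lower bounds $\Omega(\mathfrak R(\tau))$ and $\Omega(\mathfrak V(\tau))$ for the target.

\emph{Step 2: Parameters.} Let
\begin{gather*}
k=\min\Big\{\Big\lfloor\frac d2\Big\rfloor,\Big\lfloor\frac T{\tau P}\Big\rfloor\Big\},\qquad
H=\Big\lfloor\frac T{\tau k}\Big\rfloor,\qquad
\epsilon=\frac{\lfloor P\rfloor}{8\sqrt kH},\\
\alpha=\min\Big\{\frac1{8\sqrt k},\frac{\omega(\epsilon/2)}3\Big\},\qquad
M=\lceil\alpha/\epsilon\rceil.
\end{gather*}
Since $H\ge\lfloor P\rfloor$, we have $\epsilon\le1/(8\sqrt k)$. It follows that $1/6\le\alpha/\epsilon\le H$, and so $M\le\min\{H,6\alpha/\epsilon\}$. Also $\tau kH\ge T/2$ and $k\ge\min\{d/3,T/(2\tau P)\}$. Finally,
\begin{equation}\label{eq:eps}
T\epsilon\ge\tau\sqrt kP/16\ge\mathfrak V(\tau)/28.
\end{equation}
Write $\bx=(\bx',\bx'',\mathbf0)$ with $\bx',\bx''\in\R^k$, and take $\X=[-2\alpha,2\alpha]^k\times[-2\epsilon,2\epsilon]^k\times\{\mathbf0\}$. Its diameter is less than $1$.

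A \emph{block} now has $\tau$ rounds. A \emph{sweep} has $k$ blocks, one for each coordinate $l\in[k]$. An \emph{epoch} has $M$ sweeps, and we use $\lfloor H/M\rfloor$ epochs. For each block $b$, draw independent uniform signs $\zeta_b,\xi_b$ in advance.

The comparator $\bu=(\bu',\bu'',\mathbf0)$ is constant within each sweep. We set $u_l''=\epsilon\xi_b$, where $b$ is the block of coordinate $l$ in the current sweep. We set $u_l'=-\alpha\,\mathrm{sgn}(\Sigma_l)$, where $\Sigma_l$ is the sum of the $M$ signs $\zeta_b$ of coordinate $l$ in the current epoch. After the last epoch, $\bu$ stays fixed. Its path length is at most
\[
2\sqrt k\,(\epsilon H+\alpha H/M)\le4\sqrt k\,\epsilon H\le P.
\]

\emph{Step 3: Functions.} By default, local losses are $0$ and all constraint components equal $-\epsilon/6$. For block $b$ with coordinate $l$, define
\[
\phi(\bx)=\epsilon-\xi_bx_l'',\qquad
\chi(\bx)=\frac{\epsilon\zeta_b}{6\alpha}(u_l'-x_l'),\qquad
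g=\phi+\psi(\chi-\phi),
\]
where
\[
\psi(z)=\begin{cases}z,&z\ge0,\\ z+z^2/\epsilon,&-\epsilon/2\le z\le0,\\ -\epsilon/4,&z\le-\epsilon/2.\end{cases}
\]
Round $r\in\{0,\dots,\tau-1\}$ of the block is \emph{live} if the action of $i_r$ in that round satisfies $\xi_bx_l''\le0$. In a live round, the first constraint component of $i_r$ is $g$, and each node in $F$ has loss $\frac n{2|F|}\zeta_bx_l'$. Thus $f_t(\bx)=\frac12\zeta_bx_l'$. All other data keep their defaults.

We check that the instance lies in $\mathcal I(P,\omega)$. The function $\psi$ is convex and continuously differentiable, with $0\le\psi'\le1$ and $\psi(z)\ge z$. So $g$ is convex and differentiable, $g\ge\chi$, and $g(\bu)=0$. Its gradient is a convex combination of $\nabla\phi$ and $\nabla\chi$, so it has norm at most $1$.

In a live round, $f_t(\bu)-f_t(\bx)=3\alpha\chi(\bx)/\epsilon$. Feasible points have $\chi\le0$, so $\bu$ is a constrained minimizer. Moreover $|\chi|\le\epsilon/2$ on $\X$. If $\chi(\bx)>0$, then
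\[
\omega(v_t(\bx))\ge\omega(\chi(\bx))\ge\frac{2\chi(\bx)}\epsilon\,\omega(\epsilon/2)\ge\frac{6\alpha\chi(\bx)}\epsilon\ge f_t^*-f_t(\bx).
\]
This proves \eqref{eq:mod}. In all other rounds every point is optimal, so we may take $\bx_t^*=\bu$ throughout. The box contains a point with $\phi=\chi=-\epsilon/6$. Hence there is a Slater margin $\epsilon/6\ge\tau P/(96T)$.

\emph{Step 4: Information.} In a live round, the action of the holder has $\phi\ge\epsilon$, so $\chi-\phi\le-\epsilon/2$ there. The holder observes the value $\phi-\epsilon/4$ and the gradient $\nabla\phi$. Neither involves $\bu'$ or $\zeta_b$. Let $\mathcal F_b$ be generated by the signs of the blocks before $b$. By induction, all observations before block $b$ are $\mathcal F_b$-measurable.

Information travels one edge per round. Within block $b$, nothing observed in $F$ can affect the action of a holder or of $j$. For $r'<r$, the observation of $i_{r'}$ in round $r'$ cannot affect the action of $i_r$ in round $r$, because their distance is $2(r-r')$. All remaining observations are defaults. We conclude the following.
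\begin{itemize}
\item The action of $i_r$ in round $r$ is $\mathcal F_b$-measurable. So the number $n_b$ of live rounds satisfies $\E[n_b\mid\mathcal F_b]\ge\tau/2$.
\item The set of live rounds, and the actions of $j$ in the block, are determined by $\mathcal F_b$ and $\xi_b$. They are independent of $\zeta_b$, so the expected loss of $j$ is zero.
\end{itemize}

\emph{Step 5: Regret.} The expected regret of $j$ in block $b$ is therefore $\frac\alpha2\E[n_b\zeta_b\,\mathrm{sgn}(\Sigma_l)]$. Given $\mathcal F_b$, the factors $n_b$ and $\zeta_b\,\mathrm{sgn}(\Sigma_l)$ are independent. The second has nonnegative conditional mean, since $\mathrm{sgn}(\Sigma_l)$ is nondecreasing in $\zeta_b$. So the block contributes at least $\frac{\alpha\tau}4\E[\zeta_b\,\mathrm{sgn}(\Sigma_l)]$.

Sum over the blocks, and use Khintchine's inequality $\E|\Sigma_l|\ge\sqrt{M/3}$. The expected regret of $j$ is at least
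\[
\frac{\alpha\tau k}4\Big\lfloor\frac HM\Big\rfloor\sqrt{\frac M3}\ \ge\ \frac{\alpha T}{16\sqrt{3M}}\ \ge\ \frac{T\sqrt{\alpha\epsilon}}{68}.
\]
If $\alpha=1/(8\sqrt k)$, this is $\Omega(\sqrt{\tau TP})$ by the first inequality in \eqref{eq:eps}. Otherwise \eqref{eq:eps} shows that it is $\Omega\big(\sqrt{\mathfrak VT\omega(\mathfrak V/T)}\big)$, where $\mathfrak V=\mathfrak V(\tau)\le T$. When $\mathfrak V=B_\tau$, this is the second term of $\mathfrak R(\tau)$. When $\mathfrak V=\sqrt{\tau TP}$, it is at least the first term, because $\omega(v)\ge v$. In every case the expected regret is $\Omega(\mathfrak R(\tau))$.

\emph{Step 6: Fit.} For the second instance, use all $H$ sweeps, set all losses to zero, and take $\bu'=\mathbf0$. In every round of block $b$, give each node of $F$ the first constraint component $\phi$. This instance also lies in $\mathcal I(P,\omega)$ and has Slater margin $\epsilon/6$. The actions of $j$ in block $b$ are independent of $\xi_b$, so $\E\,\phi(\bx_{j,t})=\epsilon$. For each $i\in F$, the first component of $\sum_tg_{i,t}(\bx_{j,t})$ thus has expectation at least
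\[
\frac{T\epsilon}2-\frac{T\epsilon}{12}=\Omega(\mathfrak V(\tau)).
\]

\emph{Step 7: Conclusion.} In configuration (a), the construction does not depend on $j$. Averaging over $j$ gives the bounds of (iii) in expectation. For (ii), use (a) if $\Delta<8$ and (b) otherwise. Then $\Delta/16\le\tau\le\Delta$, so $\mathfrak R(\tau)\ge\mathfrak R(\Delta)/16$ and $\mathfrak V(\tau)\ge\mathfrak V(\Delta)/16$.

For a deterministic algorithm, each choice of the signs produces a fixed instance, and some choice attains at least the expectation. The adversary uses only its signs and the current actions. So for a randomized algorithm, we may condition on its internal randomness and then average.\qed

\end{document}
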